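# The Critical Bit Rate for Sparsity Pattern Recovery of Gaussian Signals in a Random Basis

Claude

*Autonomous unpublished manuscript*

**[How many bits must be sent when only the decoder knows the sparsifying basis?]**

Consider a vector in $\mathbb R^N$ with $K$ independent standard Gaussian coefficients, at uniformly random positions, in a uniformly random orthonormal basis. An encoder sees the vector but not the basis and sends $KR$ bits. A decoder knows the basis and must name the $K$ positions. Goyal, Fletcher, and Rangan argued, through a Gaussian model of quantization error, that scalar quantization of random measurements fails at every fixed $R$ when $K/N$ is constant. We determine the best performance of *all* encoders, with no noise model. If $K,N-K\to\infty$ and $(\ln N)^2\ln K=o(K)$, the optimal probability of success is $\exp(-2^{R_c-R})+o(1)$, for an explicit rate $R_c=\log_2N+\frac12\log_2\ln(N-K)+O(1)$. If the last growth condition is dropped, the threshold is still $(1+o(1))\log_2N$. When $K/N$ tends to a constant in $(0,1)$, dithered scalar quantization with exhaustive decoding comes within $(\frac12+o(1))\log_2\ln N$ bits of $R_c$.

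## BACKGROUND

### RECOVERY FROM NOISY MEASUREMENTS

Let $x=Vu$, where $V$ is orthogonal and $u\in\mathbb R^N$ has $K$ nonzero entries. Their positions form the *sparsity pattern* $J$. Compressive sampling observes $\Phi x$ for an $M$-by-$N$ Gaussian matrix $\Phi$. Theorem 1 of Goyal, Fletcher, and Rangan [1] states that, in white Gaussian noise, every estimator of $J$ fails with probability tending to one if $M,K,N-K\to\infty$ and

$$M<\frac{K}{\mathrm{SNR}}\big[(1-\epsilon)\log(N-K)-1\big]. \tag{1}$$

The same authors [2] later proved failure of maximum likelihood detection for

$$M<\frac{(2-\epsilon)K\ln(N-K)}{\mathrm{MAR}\cdot\mathrm{SNR}}+K-1, \tag{2}$$

where MAR is the ratio of the smallest squared nonzero entry to the average one. Wainwright [3] and Wang, Wainwright, and Ramchandran [4] obtained conditions that match in order in several regimes. Scarlett and Cevher [5] gave strong converses and some exact thresholds for memoryless observation models, including one-bit measurements. Reeves and Gastpar [6] treated partial recovery. Each of these results restricts the form of the measurement system.

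### RECOVERY FROM BITS

The purpose of (1) in [1] is a conclusion about bits: for fixed $K/N$, a budget proportional to $K$ is too small to recover $J$. That conclusion treats quantization error as Gaussian and concerns only regular quantizers. It does not identify the budget that suffices, and it leaves open whether binning or another nonlinear encoder could avoid the obstruction.

Kipnis and Reeves [7] justified a Gaussian approximation for random spherical codes, but a result about one family of codes does not limit the others. Lower bounds for arbitrary protocols are known for the vector-in-subspace problem [9], [10], where the choice is between two orthogonal subspaces. Here there are $\binom NK$ subspaces, and neighboring ones share a hyperplane. For arbitrary encoders in this model, the only earlier lower bound we know is the counting bound of $\log_2\binom NK$ bits.

## SPARSITY RECOVERY AS A CODING PROBLEM

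Since $V$ is side information at the decoder, this is a single-instance Wyner–Ziv problem [8]. Table 1 previews the results for linear sparsity. The rates $R_0$ and $R_c$ are defined in (3).

**[TABLE 1] Bits per nonzero entry for exact recovery when $K/N\to\alpha\in(0,1)$.**

| Encoder | Success probability tends to 0 | Success probability tends to 1 |
|---|---|---|
| Best encoder that knows $V$ | $R\le R_0-\epsilon$ | $R\ge R_0$ |
| Scalar quantizer, Gaussian error model [1] | $R=O(1)$ | not determined |
| Best encoder without $V$ (Theorem 1) | $R-R_c\to-\infty$ | $R-R_c\to\infty$ |
| Dithered scalar quantizer (Theorems 1 and 2) | $R-R_c\to-\infty$ | $R-R_c-\frac12\log_2\ln N\to\infty$ |

### MODEL AND NOTATION

The source is that of [1]. The matrix $V$, with columns $v_1,\dots,v_N$, is uniform on the orthogonal group. Independently, $J$ is a uniform $K$-subset of $\{1,\dots,N\}$, and the entries $u_j$, $j\in J$, are independent $\mathcal N(0,1)$ variables. The other entries are zero, and $x=Vu$.

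The encoder and decoder may share randomness $Z$ independent of $(V,u)$, such as a measurement matrix, a dither, or a codebook. An *encoder of rate $R$* is any measurable map from $(x,Z)$ to a set of at most $2^{KR}$ indices. A *decoder* maps the index, $Z$, and $V$ to a $K$-subset $\hat J$. For an integer $d\ge0$, let

$$P_d(R)=\sup\Pr\big(|J\setminus\hat J|\le d\big),$$

with the supremum over all such encoders and decoders. Thus $P_0(R)$ is the optimal probability of exact recovery. Put $L=\ln(N-K)$ and

$$R_0=\frac1K\log_2\binom NK,\qquad R_c=R_0+\log_2\!\Big(2K\sqrt{L/\pi}\Big),\qquad \tau=2^{-(R-R_0)}. \tag{3}$$

Since $\log_2(N/K)\le R_0\le\log_2(eN/K)$, we have $R_c=\log_2N+\frac12\log_2L+O(1)$.

We write $F_d(\lambda)=e^{-\lambda}\sum_{k=0}^d\lambda^k/k!$ for the Poisson distribution function, with $F_d(\infty)=0$. The closed ball with center $c$ and radius $\rho$ is $B(c,\rho)$, the total mass of a measure $\nu$ is $|\nu|$, and $[s]_+=\max(s,0)$. "With high probability" means with probability tending to one.

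## ANALYSES

### AN ENCODER THAT KNOWS THE BASIS

An encoder with access to $V$ can compute $J$ and send it at rate $R_0$. For given $(V,Z)$ a decoder has at most $2^{KR}$ outputs, so its success probability is at most $2^{K(R-R_0)}$. This gives the first row of Table 1.

### LOSS FROM NOT KNOWING THE BASIS

Without $V$, the required rate increases by more than $\log_2K$ bits per nonzero entry, however the encoder is designed.

**THEOREM 1.** *In the model above, let $K\to\infty$ and $N-K\to\infty$, and let $R\ge0$ vary arbitrarily with the dimensions.*

*(a) If $(\ln N)^2\ln K=o(K)$, then for every fixed $d\ge0$,*

$$P_d(R)=F_d\big(2^{R_c-R}\big)+o(1). \tag{4}$$

*In particular, $P_0(R_c+s)\to\exp(-2^{-s})$ for every real $s$.*

*(b) Without that growth condition, $P_0(R)\to0$ if $R\le\log_2N+O(1)$, and $P_0(R)\to1$ if $R-R_c\to\infty$.*

Part (a) covers linear sparsity and every polynomial sparsity $K=N^{\gamma+o(1)}$ with $0<\gamma<1$. When $K/N\to\alpha\in(0,1)$,

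$$R_c=\log_2N+\tfrac12\log_2\ln N+\frac{1-\alpha}{\alpha}\log_2\frac1{1-\alpha}+\log_2\frac2{\sqrt\pi}+o(1).$$

The theorem also limits entropy-coded systems. Suppose a variable-length encoder has expected length $KR$. Replace every string longer than $K\log_2N$ by the empty string. Part (b) and Markov's inequality show that the original system succeeds with probability at most $R/\log_2N+o(1)$. The fixed-rate impossibility asserted in [1] therefore holds for actual quantizers, regular or not, and extends to every $R=o(\log N)$.

We prove the converse in a form that also covers noisy observations. An *observation channel* is a jointly measurable family of probability densities $q(w\mid x)$ with respect to a single probability measure $Q$. The observation $W$ is drawn from $q(\cdot\mid x)$ and is conditionally independent of $(V,u)$ given $x$. The decoder sees $(W,V)$.

An encoder of rate $R$ gives such a channel with $q\le2^{KR}$. To see this, let $W$ consist of $Z$ and the index, and let $Q$ be the law of $Z$ times the uniform law on indices.

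**PROPOSITION 1 (converse).** *Let $K,N-K\to\infty$. Let $\ell\to\infty$ satisfy $\ell\le L$ and $\ell^2\ln K=o(K)$, and fix $d\ge0$ with $d\ln N=o(K^{3/4})$. If $2K\tau\sqrt{\ell/\pi}\to\lambda\in(0,\infty]$, then for any observation channels and decoders,*

$$\limsup\ \Pr\big(|J\setminus\hat J|\le d,\ q(W\mid x)\le2^{KR}\big)\le F_d(\lambda).$$

**PROPOSITION 2 (achievability).** *If $K,N-K\to\infty$ and $2K\tau\sqrt{L/\pi}\to\lambda\in[0,\infty)$, then $\liminf P_d(R)\ge F_d(\lambda)$ for every fixed $d$.*

*Proof of Theorem 1.* By (3), $2^{R_c-R}=2K\tau\sqrt{L/\pi}$. For (a), it suffices to consider subsequences on which this quantity converges in $[0,\infty]$. Apply the two propositions with $\ell=L$. The upper bound at $\lambda=0$ and the lower bound at $\lambda=\infty$ are trivial.

For the first claim in (b), $K\tau\ge N2^{-R}$ is bounded away from zero. Proposition 1 therefore applies with $d=0$, $\ell=\min(L,K^{1/3})$, and $\lambda=\infty$. The second claim is Proposition 2 with $\lambda=0$. ∎

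The propositions are proved in the three sections that begin with "Round Measures and Random Slabs." The converse is the main work. It shows that no system can reliably locate a coefficient whose magnitude is below $\tau\sqrt{2\ell}$ by a fixed factor. The number of such coefficients is asymptotically Poisson.

### RETURN TO GAUSSIAN NOISE

Suppose the decoder sees $V$, $Z$, and $\hat y=\psi(x,Z)+g$, where $g\sim\mathcal N(0,I_M)$ is independent noise. Call the maps $\psi$ *admissible* if $\|\psi(x,Z)\|^2\le(1+o(1))M\cdot\mathrm{SNR}$ with high probability. They need not be linear.

**COROLLARY 1.** *Let $M,K,N-K\to\infty$, let $\mathrm{SNR}>0$ vary arbitrarily, fix $\epsilon\in(0,1)$, and set*

$$M_c=\frac{2K\ln N}{\ln(1+\mathrm{SNR})}.$$

*If $M\le(1-\epsilon)M_c$, then $\Pr(\hat J=J)\to0$ for all admissible maps and all decoders. If $M\ge(1+\epsilon)M_c$, then $\Pr(\hat J=J)\to1$ for some admissible maps and decoders.*

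*Proof.* Write $P=\mathrm{SNR}$ and $C_M=\frac M2\ln(1+P)$. Take $W=(Z,\hat y)$, and let $Q$ be the law of $Z$ times $\mathcal N(0,(1+P)I_M)$. Then

$$\ln q(W\mid x)=C_M+\frac{\|\psi\|^2-MP}{2(1+P)}+\frac{2\langle\psi,g\rangle-P(\|g\|^2-M)}{2(1+P)}. \tag{5}$$

We have $P/(1+P)\le\ln(1+P)$. When the power bound holds, the second term is therefore at most $o(C_M)$, and the third has conditional mean zero and variance $O(C_M)$. If $M\le(1-\epsilon)M_c$, it follows that $q(W\mid x)\le N^K$ with high probability. Apply Proposition 1 with $R=\log_2N$, as in the proof of Theorem 1(b).

If $M\ge(1+\epsilon)M_c$, start with a reliable encoder of rate $R=(1+\epsilon/2)\log_2N$ from Theorem 1(b). It has at most $e^{(1-2\epsilon')C_M}$ indices, for a fixed $\epsilon'>0$. Assign them independent $\mathcal N(0,PI_M)$ codewords, included in $Z$.

By (5), the likelihood ratio of the transmitted codeword exceeds $e^{(1-\epsilon')C_M}$ with high probability. The likelihood ratio of each other codeword has mean one. By Markov's inequality and a union bound, none of them exceeds this level except with probability $e^{-\epsilon'C_M}\to0$. The decoder thus recovers the index and then $J$. ∎

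If $\Phi$ has independent $\mathcal N(0,1/K)$ entries, then $\sqrt{\mathrm{SNR}}\,\Phi x$ is admissible. Corollary 1 therefore contains (1), whether the logarithm there is natural or binary. For that particular linear map, (2) can be much stronger, since MAR is of order $K^{-2}$. The corollary identifies the threshold when the map may be chosen freely.

## ROUND MEASURES AND RANDOM SLABS

A quantization cell can have any shape, so its projections need not be Gaussian. We show that it can be cut into pieces whose random projections are Gaussian far into the tails.

The use of nearly orthogonal pairs of points to prove that projections are Gaussian goes back to Sudakov [11] and Diaconis and Freedman [12]. Tail and pointwise versions, under concentration or convexity assumptions, appear in [13] and [14]. Klartag [15] decomposes general measures into almost orthogonal ensembles. Our greedy decomposition is a density-increment argument, in the spirit of those in [16] and [17]. We prove the two statements that we need.

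Call a probability measure $\mu$ on $\mathbb R^K$ *$\beta$-round of width $\sigma$* if it is carried by a ball of radius $\rho=\sigma\sqrt K$ and

$$\mu\big(B(c',s\rho)\big)\le s^\beta\qquad\text{for all }c'\in\mathbb R^K,\ s>0. \tag{6}$$

**LEMMA 1.** *Let $0<\beta<K$ and $A,t>0$. Let $\nu$ be an absolutely continuous measure carried by $B(0,2\sqrt K)$, with $\nu(B(c,\sigma\sqrt K))\le A\sigma^K$ for all $c$ and $\sigma$. Then there is a finite decomposition into nonnegative measures*

$$\nu=\nu_*+\sum_km_k\mu_k,$$

*where $|\nu_*|\le t$ and each $\mu_k$ is $\beta$-round, of a width $\sigma_k$ with $\sigma_k^{K-\beta}\ge2^{-\beta}t/A$.*

*Proof.* If $|\nu|\le t$, stop. Otherwise maximize $\sigma^{-\beta}\nu(B(c,\sigma\sqrt K))$ over $c$ and $\sigma>0$. This function is continuous. It tends to zero uniformly in $c$ as $\sigma\to0$ or $\sigma\to\infty$, and it vanishes for $\|c\|>(\sigma+2)\sqrt K$. Hence the maximum is attained.

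Let $m$ be the mass of a maximizing ball. By maximality, the restriction of $\nu$ to that ball, divided by $m$, satisfies (6). Comparison with $B(0,2\sqrt K)$ gives

$$2^{-\beta}t\sigma^\beta\le m\le A\sigma^K.$$

This proves the bound on the width. It also bounds $m$ below by a positive number depending only on $K,\beta,A,t$. Remove this piece and repeat. The process stops after finitely many steps. ∎

Let $S(\xi,h)=\{x:|\langle x,\xi\rangle|\le h\}$. The next lemma compares the masses of two such slabs. It is essential that the thinner slab may be arbitrarily thin.

**LEMMA 2.** *Let $K\to\infty$, $z\to\infty$, and $z^4=o(\beta)$. Put $\Lambda=\exp\big(\frac12(z+\sqrt z+1)^2\big)$, and let $\xi\sim\mathcal N(0,I_K/K)$. Suppose $\mu$ is $\beta$-round of width $\sigma$ and is carried by $\{\|x\|\ge\sqrt K/2\}$. If $0<a\le\min(1,z\sigma)$ and $0<h\le\sigma$, then*

$$\mathrm E\Big[\mu(S(\xi,a))-\Lambda\frac ah\,\mu(S(\xi,h))\Big]_+=o(a), \tag{7}$$

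*uniformly in $\mu,\sigma,a,h$.*

*Proof.* All estimates below have this uniformity. Let $B(c,\rho)$ carry $\mu$, with $\rho=\sigma\sqrt K$.

*Step 1: consequences of roundness.* For a unit vector $b$ and $0<s<1$, the cap $\{x\in B(c,\rho):\langle x-c,b\rangle\ge s\rho\}$ lies in $B(c+s\rho b,\rho\sqrt{1-s^2})$. So (6) gives

$$\mu\{|\langle x-c,b\rangle|\ge s\rho\}\le2e^{-\beta s^2/2}. \tag{8}$$

Let $H$ be a two-dimensional plane through $c$. The points of $B(c,\rho)$ within distance $s\rho$ of $H$ can be covered by at most $9s^{-2}$ balls of radius $2s\rho$. Their mass is at most $9s^{-2}(2s)^\beta$. For $\beta\ge6$ this implies

$$\mu\{\operatorname{dist}(x,H)\le s\rho\}\le576s^4, \tag{9}$$

the case $s>1/2$ being trivial.

Set $\kappa=1/(z\beta^{1/4})$, so that $\kappa z^2\to0$ and $\kappa^2\beta\to\infty$. Choose a unit vector $\hat c$ with $c=\|c\|\hat c$, and define

$$\mathcal G=\{x\in B(c,\rho):\ \|x-c\|\ge(1-\kappa)\rho,\ |\langle x-c,\hat c\rangle|\le\kappa\rho\}.$$

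By (6) and (8), $\mu(\mathcal G^c)\le e^{-\beta\kappa}+2e^{-\beta\kappa^2/2}=o(1)$. Let $x'$ be the projection of $x-c$ onto $\hat c^\perp$. On $\mathcal G$ we have $(1-2\kappa)\rho^2\le\|x'\|^2\le\rho^2$.

For $x,y\in\mathcal G$, let $r=\langle x',y'\rangle/(\|x'\|\|y'\|)$. Fix $x$. Apply (8) with $b=x'/\|x'\|$ and (9) with $H=\operatorname{span}(\hat c,x')$ to get

$$\mu\{y\in\mathcal G:|r|\ge s\}\le2e^{-\beta s^2/8},\qquad \mu\{y\in\mathcal G:1-r^2\le s^2\}\le576s^4.$$

Since $z^2=o(\sqrt\beta)$, the integrals of $e^{27z^2|r|}$ and $(1-r^2)^{-3/2}$ over $\mathcal G$ are bounded. We claim that

$$\int_{\mathcal G}(1-r^2)^{-1/2}e^{9z^2|r|}\,\mu(dy)\le1+o(1). \tag{10}$$

Indeed, the integrand is $1+o(1)$ where $|r|<\kappa$. The remaining set has mass $o(1)$, so it contributes $o(1)$ by Hölder's inequality with exponents $(3,3,3)$.

*Step 2: discarding atypical directions.* Put $\zeta=\sqrt K\langle\hat c,\xi\rangle$ and $\theta=\langle c,\xi\rangle$, noting that $\theta$ is a function of $\zeta$. Call $\zeta$ *typical* if

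$$|\zeta|\le\sqrt z\quad\text{and}\quad|\theta|\le(z+\sqrt z)\sigma.$$

Fix $x\in B(c,\rho)$ with $\|x\|\ge\sqrt K/2$. The standard deviation of $\langle x,\xi\rangle$ is at least $1/2$, so

$$\Pr\big(x\in S(\xi,a)\big)\le2a. \tag{11}$$

Condition on $\langle x,\xi\rangle=t$, where $|t|\le a\le1$. For any vector $y$, the variable $\langle y,\xi\rangle$ is then Gaussian, with mean at most $2\|y\|/\sqrt K$ in magnitude and standard deviation at most $\|y\|/\sqrt K$. Apply this to $y=\hat c$ and $y=x-c$, and use $\theta=t-\langle x-c,\xi\rangle$ and $|t|\le z\sigma$. The conditional probability that $\zeta$ is atypical is at most $2\Pr(|\mathcal N(0,1)|>\sqrt z-2)=o(1)$.

By (11), atypical $\zeta$ and points outside $\mathcal G$ together contribute $o(a)$ to $\mathrm E\,\mu(S(\xi,a))$. Write $U_s=\mu(\mathcal G\cap S(\xi,s))$. It remains to show that

$$\mathrm E\Big(1\{\zeta\text{ typical}\}\,\big[U_a-\Lambda(a/h)U_h\big]_+\Big)=o(a). \tag{12}$$

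*Step 3: a conditional second moment.* Fix a typical $\zeta$. For $x\in\mathcal G$,

$$\langle x,\xi\rangle=\theta+\frac{\langle x-c,\hat c\rangle\zeta}{\sqrt K}+\langle x',\xi\rangle.$$

Given $\zeta$, this is Gaussian with mean $\theta+O(\kappa\sqrt z\,\sigma)$ and standard deviation $\sigma(1+O(\kappa))$. A point $t\in[-z\sigma,z\sigma]$ has standardized value $(t-\theta)/\sigma+O(\kappa z)$, which is at most $3z$ in magnitude. The conditional density at $t$ is therefore $1+O(\kappa z^2)=1+o(1)$ times the $\mathcal N(\theta,\sigma^2)$ density. With $\Pi_s=\Pr(|\mathcal N(\theta,\sigma^2)|\le s)$, we obtain

$$\mathrm E[U_s\mid\zeta]=(1+o(1))\Pi_s\qquad(0<s\le z\sigma). \tag{13}$$

For $x,y\in\mathcal G$, the conditional correlation of $\langle x,\xi\rangle$ and $\langle y,\xi\rangle$ is $r$, and $|r|<1$ for almost all pairs. At standardized values $b_1,b_2\in[-3z,3z]$, the joint density divided by the product of the marginal densities is

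$$\frac1{\sqrt{1-r^2}}\exp\!\left(\frac{2rb_1b_2-r^2(b_1^2+b_2^2)}{2(1-r^2)}\right)\le\frac{e^{9z^2|r|}}{\sqrt{1-r^2}},$$

where we used $2rb_1b_2\le|r|(b_1^2+b_2^2)$. By (10), $\mathrm E[U_s^2\mid\zeta]\le(1+o(1))\Pi_s^2$. Together with (13), this gives

$$\mathrm E\big[\,|U_s/\Pi_s-1|\ \big|\ \zeta\big]=o(1)\qquad(0<s\le z\sigma). \tag{14}$$

On $[-h,h]$, the $\mathcal N(\theta,\sigma^2)$ density is at least $1/\Lambda$ times its maximum. Hence $\Pi_a\le\Lambda(a/h)\Pi_h$, and

$$\big[U_a-\Lambda(a/h)U_h\big]_+\le\Pi_a\,\big|U_a/\Pi_a-U_h/\Pi_h\big|.$$

By (13) and (14), the conditional mean of the right side is $o(1)\,\mathrm E[U_a\mid\zeta]$. Since $\mathrm E\,U_a\le2a$ by (11), this proves (12). ∎

## PROOF OF PROPOSITION 1

We compare the true subspace with the subspace obtained by deleting one index. This comparison is the idea behind [1], [2], and the second restricted ensemble of [4]. The use of a reference measure $Q$ follows standard channel coding converses [18]. The two lemmas let us make the comparison without knowing anything about the structure of the channel.

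Increasing $R$ enlarges the event in the proposition, so the case $\lambda=\infty$ follows from the case of finite $\lambda$. Assume $\lambda<\infty$. Fix $\epsilon\in(0,1/2)$ and set

$$\eta=K^{-1/4},\qquad \beta=\ell\sqrt{K/\ln K},\qquad t=\binom NKe^{-\eta K},$$

$$z=(1-\epsilon)\sqrt{2\ell},\qquad a=(1-2\epsilon)\tau\sqrt{2\ell}.$$

The hypotheses give

$$z^4=o(\beta),\qquad \beta\ln K=o(K),\qquad |\ln\tau|=O(\ln K),\qquad Ka\to(1-2\epsilon)\lambda\sqrt{\pi/2}. \tag{15}$$

The constant in Lemma 2 satisfies $\ln\Lambda=((1-\epsilon)^2+o(1))\ell$. Since $\ell\le L$, we have $\Lambda=o(N-K)$.

For a subspace $\mathcal V\subset\mathbb R^N$, let $\bar q(w,\mathcal V)$ be the average of $q(w\mid x)$ over a standard Gaussian vector $x$ in $\mathcal V$. Then

$$\int\bar q(w,\mathcal V)\,Q(dw)=1\quad\text{for every }\mathcal V. \tag{16}$$

### ONE OBSERVATION AND ONE SUBSPACE

Fix $w$ and a $K$-dimensional subspace $\mathcal V$, which we identify with $\mathbb R^K$. Let $\nu$ be the measure on $\mathcal V$ with density

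$$p(x)=\frac{e^{-\|x\|^2/2}}{(2\pi)^{K/2}}\,q(w\mid x)\,1\big\{q(w\mid x)\le2^{KR},\ (1-\eta)K\le\|x\|^2\le4K\big\}. \tag{17}$$

A ball of radius $\sigma\sqrt K$ has volume at most $(2\pi e\sigma^2)^{K/2}$. So Lemma 1 applies with $A=2^{KR}e^{\eta K/2}$. The widths of the pieces satisfy

$$\sigma_k^{K-\beta}\ge2^{-\beta}e^{-3\eta K/2}\tau^K.$$

By (15), $\sigma_k\ge(1-o(1))\tau$, uniformly in $w$, $\mathcal V$, and $k$. For large $K$, therefore, $a'=(1+\eta)a\le\min(1,z\sigma_k)$.

Put $\nu'=\nu-\nu_*$. Apply Lemma 2 to each piece and sum. For all sufficiently small $h>0$,

$$\mathrm E\Big[\nu'(S(\xi,a'))-\Lambda\frac{a'}h\,\nu(S(\xi,h))\Big]_+\le\delta a|\nu|,$$

where $\delta\to0$ does not depend on $w$, $\mathcal V$, or $h$.

The direction $v=\xi/\|\xi\|$ is uniform on the unit sphere of $\mathcal V$. The event $\frac12\le\|\xi\|\le1+\eta$ is independent of $v$ and has probability at least $1/2$ for large $K$. On this event, $S(v,a)\subset S(\xi,a')$ and $S(\xi,h)\subset S(v,2h)$. Hence

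$$\mathrm E_v\Big[\nu'(S(v,a))-8\Lambda a\,\frac{\nu(S(v,2h))}{4h}\Big]_+\le2\delta a|\nu|. \tag{18}$$

Let $\bar p(v)$ be the integral of $p$ over the hyperplane $\mathcal V\cap v^\perp$. With $K$ fixed and $h\to0$, the ratio $\nu(S(v,2h))/(4h)$ converges to $\bar p(v)$ in $L^1$ of the sphere. For continuous, compactly supported densities, the convergence is uniform. For any integrable Borel function $f$ supported in $\{\|x\|\ge\sqrt K/2\}$, polar coordinates give

$$\mathrm E_v\int_{\mathcal V\cap v^\perp}|f|\le C_K\|f\|_1,\qquad \mathrm E_v\,\frac1{2h}\int_{S(v,h)}|f|\le C_K\|f\|_1,$$

with $C_K$ independent of $h$. Approximating $p$ in $L^1$ by continuous functions proves the convergence in general.

By (17), $\bar p(v)\le\bar q(w,\mathcal V\cap v^\perp)$ and $|\nu|\le\bar q(w,\mathcal V)$. Letting $h\to0$ in (18) therefore yields

$$\mathrm E_v\big[\nu'(S(v,a))-8\Lambda a\,\bar q(w,\mathcal V\cap v^\perp)\big]_+\le2\delta a\,\bar q(w,\mathcal V). \tag{19}$$

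### SMALL COEFFICIENTS ARE MISSED

Write $\mathcal V_T=\operatorname{span}\{v_j:j\in T\}$ and $\mathcal S=\{|J\setminus\hat J|\le d\}$. Let $\mathcal B$ be the event that all of the following hold:

- $\mathcal S$ occurs;
- $(W,x)$ satisfies both conditions in the indicator in (17);
- $|u_i|\le a$ for some $i\in J\cap\hat J$.

We show that $\Pr(\mathcal B)\to0$.

Let $\mathrm E_0$ denote expectation when $V$, $J$, and $w\sim Q$ are independent, with $\hat J=\hat J(w,V)$. In the true model, given $(V,J)$, the vector $x$ is standard Gaussian in $\mathcal V_J$, and $u_i=\langle x,v_i\rangle$. With $\nu$ built from $(w,\mathcal V_J)$, we thus have

$$\Pr(\mathcal B)=\mathrm E_0\Big[1_{\mathcal S}\ \nu\Big(\bigcup_{i\in J\cap\hat J}S(v_i,a)\Big)\Big].$$

The quantity inside the expectation is at most

$$t\,1_{\mathcal S}+8\Lambda a\,1_{\mathcal S}\sum_{i\in J\cap\hat J}\bar q(w,\mathcal V_{J\setminus i})+\sum_{i\in J}\big[\nu'(S(v_i,a))-8\Lambda a\,\bar q(w,\mathcal V_{J\setminus i})\big]_+.$$

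Condition on $(w,J,\mathcal V_J)$. Each $v_i$ with $i\in J$ is then uniform on the unit sphere of $\mathcal V_J$, and $\mathcal V_J\cap v_i^\perp=\mathcal V_{J\setminus i}$. So (19) bounds the conditional mean of each term in the last sum. The resulting bound does not involve $\nu'$, so no measurable choice of decomposition is needed. Averaging and using (16),

$$\Pr(\mathcal B)\le t\,\mathrm E_0[1_{\mathcal S}]+8\Lambda a\,\mathrm E_0\Big[1_{\mathcal S}\sum_{i\in J\cap\hat J}\bar q(w,\mathcal V_{J\setminus i})\Big]+2\delta Ka. \tag{20}$$

Under $\mathrm E_0$, the sets $J$ and $\hat J$ are independent. At most $(d+1)N^{2d}$ sets $J$ satisfy $\mathcal S$ for a given $\hat J$. The first term in (20) is therefore at most $(d+1)N^{2d}e^{-K^{3/4}}\to0$.

For the second term, fix $(w,V)$ and group the pairs $(J,i)$ by $T=J\setminus i$. A contributing pair has $i\in\hat J\setminus T$ and $|\hat J\setminus T|=|\hat J\setminus J|+1\le d+1$. Each $T$ thus occurs at most $d+1$ times. By (16), the second term is at most

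$$8\Lambda a\,(d+1)\frac{\binom N{K-1}}{\binom NK}=\frac{8(d+1)\Lambda Ka}{N-K+1}\to0.$$

The third term tends to zero because $Ka$ is bounded. Hence $\Pr(\mathcal B)\to0$.

### COUNTING THE SMALL COEFFICIENTS

The norm condition in (17) holds with high probability. So, apart from an event of vanishing probability, the event in the proposition implies that every $i\in J$ with $|u_i|\le a$ is missed. In particular, there are at most $d$ such indices.

Their number is binomial with $K$ trials and mean $(1+o(1))Ka\sqrt{2/\pi}$, which tends to $(1-2\epsilon)\lambda$ by (15). The limit superior in the proposition is therefore at most $F_d((1-2\epsilon)\lambda)$. Let $\epsilon\to0$. ∎

## PROOF OF PROPOSITION 2

The code simulates a Gaussian test channel and bins its output. This is the Wyner–Ziv construction [8], in the single-instance Poisson form developed in [19] and [20].

Since $P_d(R)$ is nondecreasing in $R$, we may assume $\lambda>0$. Set

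$$\eta=K^{-1/4},\qquad \sigma=\tau e^{3\eta},\qquad \Gamma=2^{KR}e^{-\eta K}.$$

Then $K\sigma^2\to0$. Let $f(y\mid x)$ be the $\mathcal N(x,\sigma^2I_N)$ density, and let $f(y\mid V)$ be its average over $u$ when $x=Vu$.

**Encoder.** The shared randomness is a unit-intensity Poisson process $\{(Y_n,T_n)\}$ on $\mathbb R^N\times(0,\infty)$. Each point carries an independent uniform label in $\{1,\dots,\lfloor2^{KR}\rfloor\}$. The encoder selects the point $(Y,T)$ that minimizes $T_n/f(Y_n\mid x)$ and sends its label.

Given $(V,u)$, the points $(Y_n,T_n/f(Y_n\mid x))$ form a Poisson process of intensity $f(y\mid x)\,dy\,ds$. Thus $T/f(Y\mid x)$ is exponential with mean one, and $V^{\mathsf T}Y=u+\sigma g$ with $g\sim\mathcal N(0,I_N)$ independent of $(V,u)$.

**Recovering $Y$.** The decoder lists the points with $T_n\le\Gamma f(Y_n\mid V)$ and looks for a unique listed point with the received label. The list has mean size $\Gamma$. Neither the list nor the selected point depends on the labels. So the probability that another listed point has the received label is at most $\Gamma/\lfloor2^{KR}\rfloor\to0$.

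Keeping only the true pattern in the mixture $f(Y\mid V)$ gives

$$\ln\frac{f(Y\mid x)}{f(Y\mid V)}\le\ln\binom NK+\frac K2\ln\frac{1+\sigma^2}{\sigma^2}+\frac12\sum_{j\in J}\Big(\frac{(u_j+\sigma g_j)^2}{1+\sigma^2}-g_j^2\Big).$$

The first two terms add up to $KR\ln2-3\eta K+o(1)$. The sum has mean zero and variance $O(K)$, while $\eta K=K^{3/4}$. With high probability, therefore, $f(Y\mid x)/f(Y\mid V)\le\Gamma e^{-\eta K}$ and $T/f(Y\mid x)\le e^{\eta K}$. The selected point is then on the list, so the decoder recovers $Y$ with high probability.

**Recovering $J$.** Let $\hat J$ index the $K$ entries of $u+\sigma g$ that are largest in magnitude. By the Gaussian tail bound, all entries outside $J$ have magnitude at most $\sigma\sqrt{2L}$, except with probability at most $1/\sqrt{\pi L}\to0$. When this holds, every entry above that level belongs to $\hat J$.

The number of missed indices is then at most the number of $j\in J$ with $|u_j+\sigma g_j|\le\sigma\sqrt{2L}$. This count is binomial with $K$ trials and mean $(1+o(1))2K\sigma\sqrt{L/\pi}\to\lambda$. Its Poisson limit proves the proposition. ∎

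## HOW MUCH DOES SCALAR QUANTIZATION GIVE UP?

The code just described is far from a practical acquisition system. For linear sparsity, however, dithered scalar quantization of Gaussian measurements attains the leading term of $R_c$ without binning.

**THEOREM 2.** *Suppose $N\to\infty$, $K/N\to\alpha\in(0,1)$, and $R-\log_2N-\log_2\ln N\to\infty$. Take $M=K+\lceil2N/\ln K\rceil$ measurements $\Phi x$, where $\Phi$ has independent $\mathcal N(0,1/K)$ entries. Then subtractively dithered uniform scalar quantization with a suitable step size, followed by a scalar prefix code, gives an encoder of rate $R$ for which exhaustive least-squares decoding recovers $J$ with high probability.*

*Proof.* The error analysis is a union bound over competing patterns, as in [3]. Put $n=M-K$, which is of order $K/\ln K$. Choose $\omega\to\infty$ with $\omega\le K$, and use the step size $\Delta=1/(\omega^2K\ln K)$. Below, $C$ denotes constants depending only on $\alpha$.

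**Rate.** By Kraft's inequality, there is a prefix code that gives the integer $k$ a length of at most $\log_2(1/\Delta)+\Delta|k|+3$. With high probability $\|\Phi x\|_1\le2M$. The total length is then at most

$$M\big(\log_2(1/\Delta)+C\big)=K\big(\log_2N+\log_2\ln N+2\log_2\omega+O(1)\big).$$

This is at most $\lfloor KR\rfloor$ if $\omega$ grows slowly enough. Pad shorter strings, and send a fixed string on overflow.

**Comparing residuals.** Subtractive dither makes the quantization errors uniform on $[-\Delta/2,\Delta/2]$ and independent of $(\Phi,V,u)$ [21]. After scaling by $\sqrt K$, the decoder has $Gu+\mathbf e$. Here $G=\sqrt K\Phi V$ has independent standard Gaussian entries, $G$, $u$, and $\mathbf e$ are independent, and $\|\mathbf e\|^2\le Ms^2$ with $s^2=K\Delta^2$.

With high probability, every nonzero entry of $u$ exceeds $1/(\omega K)$ in magnitude, and at most $\sqrt K$ of them are below $K^{-1/2}$. Condition on such a $u$ and on $\mathbf e$.

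Let $P_I$ be the projection onto the span of the columns of $G$ indexed by $I$. The decoder minimizes $\|P_I^\perp(Gu+\mathbf e)\|^2$ over $K$-subsets $I$. For a competitor $I$, set

$$k=|J\setminus I|\ge1,\qquad T=I\cap J,\qquad b=\|u_{J\setminus I}\|,\qquad g=b^{-1}P_I^\perp Gu.$$

Then $\|g\|^2$ is $\chi^2_n$. By rotational invariance, $g/\|g\|$ is uniform on the sphere of $\mathbb R^M$, and $P_I-P_T$ is a uniformly distributed projection of rank $k$. Since $\|P_J^\perp\mathbf e\|\le\|P_T^\perp\mathbf e\|$, the residual of $I$ exceeds that of $J$ by at least

$$b^2\|g\|^2+2b\langle g,\mathbf e\rangle-\|(P_I-P_T)\mathbf e\|^2. \tag{21}$$

For a uniformly distributed projection $P$ of rank $j$ and any $\gamma>1$, [22, Lemma 2.2] states that

$$\Pr\big(\|P\mathbf e\|^2\ge\gamma j\|\mathbf e\|^2/M\big)\le e^{j(1-\gamma+\ln\gamma)/2}.$$

For $j\in\{1,k\}$ and $\gamma j=12k\ln N$, the right side is at most $N^{-3k}$. There are at most $N^{2k}$ competitors for each $k$. With high probability, therefore, both $\langle g,\mathbf e\rangle^2/\|g\|^2$ and $\|(P_I-P_T)\mathbf e\|^2$ are at most $12s^2k\ln N$ for all $I$. On this event, (21) is positive whenever $b^2\|g\|^2\ge108s^2k\ln N$. By the choice of $\Delta$, it suffices that

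$$b^2\|g\|^2\ge\frac{Ckn}{\omega^4K^2}. \tag{22}$$

**Union bound.** We use the Chernoff bound $\Pr(\chi_n^2\le\gamma n)\le(e\gamma)^{n/2}$ for $0<\gamma<1$.

There are at most $2e^{2n}$ competitors with $k\le n/\ln N$, and each has $b^2\ge k/(\omega K)^2$. The probability that one of them violates (22) is at most $2e^{2n}(C/\omega^2)^{n/2}\to0$.

For large $K$, each remaining competitor has $k\ge2\sqrt K$, and hence $b^2\ge k/(2K)$. The probability that one of these violates (22) is at most $2^N(C/K)^{n/2}=2^Ne^{-(1+o(1))N}\to0$. ∎

## CONCLUSIONS—WHAT REMAINS?

For Gaussian coefficients in a random basis, with $K,N-K\to\infty$, an encoder that does not know the basis needs $(1+o(1))K\log_2N$ bits to convey the sparsity pattern. An encoder that knows the basis needs only $\log_2\binom NK$. The obstruction identified in [1] is thus not caused by linear measurements, regular quantizers, or the Gaussian error model. Under the growth condition of Theorem 1(a), a simulated Gaussian test channel with binning attains the optimal success probability up to $o(1)$ at every rate.

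Several questions remain. Outside that growth condition, Theorem 1(b) leaves a gap of about $\frac12\log_2\ln(N-K)$ bits per nonzero entry. We have not shown that scalar quantization must pay the extra $\frac12\log_2\ln N$ bits in Theorem 2, and neither of our decoders is computationally efficient. The converse concerns one signal at a time, and it relies on the small coefficients that a Gaussian source produces. It does not apply to coefficients bounded away from zero.
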